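# How hard is it to certify a safety filter? On the degree of CBF minimum phase certificates for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Tomlin, Sastry and Sreenath call a control barrier function (CBF) minimum phase when a nonnegative input can stabilize its zero dynamics. They suggest verifying this with a Lyapunov function, for instance by sum-of-squares programming. We determine the degree that such a function needs. We consider single-input linear plants with a linear CBF that is minimum phase in this sense but has complex zeros $\sigma\pm i\omega$ with $\sigma>0$. Let $R$ be the certified radius, relative to the safety margin of the target equilibrium. For two-dimensional zero dynamics, the least degree of a polynomial certificate, over all Lipschitz feedback laws, is $\Theta(R^\rho)$, where $\rho\in(0,\frac12)$ solves $\cos\pi\rho=e^{-\pi\rho\sigma/\omega}$. In every dimension, if the constants in the Lyapunov inequalities must be independent of $R$, the least degree is $\Theta(R)$ for polynomials and $\Theta(\log R)$ for rational functions. Allowing one square root gives a single global certificate.

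## I. Introduction

### A. Motivation & Related Work

A CBF safety filter [2] can enforce its constraint while the remaining states diverge. Choi, Tomlin, Sastry and Sreenath [1] study this failure through the *CBF zero dynamics*, a reduced system whose input is the nonnegative slack of the barrier constraint. Their main boundedness theorem starts from a feedback and a Lyapunov function for this system. They leave open how to construct the pair, and name sum-of-squares (SOS) programming as a promising tool. SOS programs are already used to synthesize control Lyapunov functions (CLFs) and CBFs [3], [4].

We ask how far this approach can go for linear plants. There, right half-plane zeros are known to destabilize safety filters and to exclude linear safe controllers [5], [6]. Yet complex zeros do not prevent stabilization by a *nonlinear* nonnegative feedback [7]–[9]. Plants with such zeros are therefore the natural test of the new minimum phase condition.

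Smooth exponentially stable systems have polynomial Lyapunov functions on bounded sets, with degree bounds [10]. Polynomial or rational Lyapunov functions can fail to exist globally, or need unbounded degree along a family of vector fields [11]–[13]. Worst-case degrees of exponential size for polynomial vector fields are studied in [14]. In those results the vector field is given. Here the plant is linear, the feedback is free, and the region grows. We know of no earlier matching degree bounds in terms of the size of the region.

### B. Contributions

Table I summarizes the results. All of them concern single-input linear plants whose CBF zero dynamics is positively stabilizable and has an eigenvalue in the open right half-plane (Condition 1).

**Table I.** Least degree of a certificate $V$ of radius $R$.

| Independent of $R$ | Dimension of zero dynamics | Form of $V$ | Degree | Theorem |
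|---|---|---|---|---|
| Only the plant | 2 | polynomial | $\Theta(R^\rho)$ | 1 |
| Lyapunov constants | any | polynomial | $\Theta(R)$ | 2 |
| Lyapunov constants | any | rational | $\Theta(\log R)$ | 2 |
| Lyapunov constants | any | one square root | $O(1)$ | 2 |
| Feedback gain and level-set eccentricity | any | polynomial | between two positive powers of $R$ | 3 |

The barrier constraint forces every large invariant set to be asymmetric. A polynomial is nearly even at any scale where one homogeneous part dominates, so it must spend roots at every scale. The exponent $\rho$ measures this cost. It is the exponent of the classical $\cos\pi\rho$ theorem on entire functions [15], [16], whose method we borrow.

We also show that a CLF on the full state needs degree $\Omega(R)$ when its constants and the input gain are fixed (Proposition 1).

### C. Organization & Notations

Section II defines certificates. Section III treats planar zero dynamics, and Section IV treats general dimension. Section V gives an example and Section VI concludes. Longer proofs are in the Appendix.

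**Notations.** $\mathcal B_R$ is the closed Euclidean ball of radius $R$ about the origin. Positive constants $c,C$ may change between lines. They may depend on the plant and on quantities declared fixed, but never on $R$. We write $a\asymp b$ for $cb\le a\le Cb$. For $\Lambda>1$, $\rho(\Lambda)$ is the root in $(0,\frac12)$ of
$$\Lambda^\rho\cos\pi\rho=1.$$
It exists and is unique because the logarithm of the left side is strictly concave, vanishes with positive slope at $0$, and tends to $-\infty$ at $\frac12$.

## II. Background

### A. CBF Zero Dynamics of a Linear System

Consider a single-input linear plant of order $n$ and a linear CBF $h$ of relative degree $r<n$. Given rates $\gamma_i>0$, let $\varphi_1=h$ and $\varphi_{i+1}=\dot\varphi_i+\gamma_i\varphi_i$. The barrier constraint is $\mu:=\dot\varphi_r+\gamma_r\varphi_r\ge0$. In the coordinates of [1], the plant is
$$\dot\varphi=A_\gamma\varphi+e_r\mu,\qquad \dot\eta=A\eta+B\varphi, \tag{1}$$
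where $\eta\in\mathbb R^N$, $N=n-r$, and $A_\gamma$ is Hurwitz. The eigenvalues of $A$ are the zeros of the output $h$.

Substituting the equilibrium value $\varphi=\Gamma\mu$, with $\Gamma=-A_\gamma^{-1}e_r$, gives the CBF zero dynamics
$$\dot\eta=A\eta+b\mu,\qquad \mu\ge0,\qquad b=B\Gamma. \tag{2}$$
The global minimum phase condition [1, Definition 9] asks for a nonnegative Lipschitz feedback that makes an equilibrium of (2) globally exponentially stable.

**Condition 1.** The pair $(A,b)$ is stabilizable, $A$ has no eigenvalue in $[0,\infty)$, and $A$ has eigenvalues $\sigma\pm i\omega$ with $\sigma,\omega>0$. We write $\lambda=e^{\pi\sigma/\omega}$.

**Remark 1.** Condition 1 implies the global minimum phase condition. This belongs to the classical theory of positive controls [7]–[9], and Theorem 2(b) includes a proof. Thus the statement in [1, Proposition 1] that $A$ must be Hurwitz is too strong. Corollary 1 gives a sense in which it is correct.

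### B. Minimum Phase Certificates

Fix a target $\mu_e\ge0$, $\eta_e=-A^{-1}b\mu_e$. Its safety margin is $h_e=\mu_e/(\gamma_1\cdots\gamma_r)$. Put $z=\eta-\eta_e$ and $v=\mu-\mu_e$, so that $\dot z=Az+bv$ with $v\ge-\mu_e$.

A feedback $\kappa:\mathbb R^N\to[-\mu_e,\infty)$ is *admissible* if it is Lipschitz and $\kappa(0)=0$. We write $f(z)=Az+b\kappa(z)$ and $\dot V=\nabla V\cdot f$.

**Definition 1 (Certificate).** A $C^1$ function $V$ is a *certificate of radius $R$* if there are an admissible feedback, a compact forward invariant set $\Omega\supset\mathcal B_R$, and constants $\alpha_i>0$ such that on $\Omega$
$$\alpha_1|z|^2\le V\le\alpha_2|z|^2,\qquad |\nabla V|\le\alpha_3|z|,\qquad \dot V\le-\alpha_4|z|^2. \tag{3}$$
It is a *global certificate* if (3) holds on $\mathbb R^N$.

These are the Lyapunov inequalities of [1, Theorem 6]. The degree of a rational certificate is the larger of the degrees of its numerator and denominator. The denominator must not vanish on $\Omega$.

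If $\mu_e>0$, dividing $z,v$ by $\mu_e$ and $V$ by $\mu_e^2$ preserves the degree and the constants. **We therefore take $\mu_e=1$.** A large $R$ then means either a large region or a small safety margin.

### C. Forced Overshoot

Let $a$ be a left eigenvector of $A$ for $\sigma+i\omega$. By stabilizability we can scale it so that $a^\top b=-i$. Put $y(\eta)=\operatorname{Re}a^\top\eta$. Then $y(e^{tA}b)=e^{\sigma t}\sin\omega t$, which is nonnegative on $[0,\pi/\omega]$. By variation of constants, every solution of (2) satisfies
$$y(\eta(\pi/\omega))\ge-\lambda\,y(\eta(0)). \tag{4}$$
An invariant set that reaches $y=-s$ must therefore reach $y\ge\lambda s$.

## III. Planar Case

In this section the feedback and the constants in (3) may depend on $R$ in any way.

**Theorem 1 (Sharp degree for planar zero dynamics).** Let $N=2$, let Condition 1 hold, and put $\rho=\rho(\lambda)$. There are $c,C>0$, depending only on $(A,b)$, such that for all large $R$ the least degree $d(R)$ of a polynomial certificate of radius $R$ satisfies
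$$cR^\rho\le d(R)\le CR^\rho .$$

*Proof.* Rescale time so that $\omega=1$. A linear change of coordinates, which changes radii by a bounded factor, gives $\eta_e=(1,0)$ and
$$\dot\eta_1=\eta_2,\qquad \dot\eta_2=2\sigma\eta_2+(1+\sigma^2)(\mu-\eta_1). \tag{5}$$
Here $y$ is a positive multiple of $\eta_1$.

Let $V$ be a certificate of radius $R$ and degree $d$, written as a function of $\eta$. For $a\in[1-R,1]$, let $Y(a)=\sup_{t\ge0}\eta_1(t)$ along the closed-loop trajectory from $(a,0)$. By (3), these trajectories converge to $\eta_e$ uniformly, so $Y$ is continuous. Also $Y(1)=1$, and $Y(-s)\ge\lambda s$ by (4).

Fix $s\in[1,R-1]$. Some $a\in[-s,1]$ has $Y(a)=\lambda s$. This value exceeds both the initial value and the limit of $\eta_1$. It is therefore attained at a positive time, where $\eta_2=0$. Hence the trajectory passes through $(\lambda s,0)$, and
$$0\le V(\lambda s,0)\le V(a,0)\le\max_{\zeta\in\mathbb C,\ |\zeta|\le s}|V(\zeta,0)|.$$

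The nonzero polynomial $V(\cdot,0)$ has a double root at $1$. Lemma 1 in Appendix A, applied to the single function $\log|V(\cdot,0)|$, gives
$$d\ge2c_\lambda(R-1)^\rho. \tag{6}$$
The matching construction is in Appendix B. ∎

**Remark 2.** The exponent is asymptotic to $2\sigma/(\pi\omega)$ as $\sigma/\omega\to0$, and tends to $\frac12$ as $\sigma/\omega\to\infty$. It does not depend on the rates $\gamma_i$, so retuning the barrier cannot reduce it.

## IV. General Case

### A. Certificates with Fixed Constants

The constants in (3) determine the certified overshoot and convergence rate. They also enter the threshold on $\min_i\gamma_i$ in the proof of [1, Theorem 6]. It is therefore natural to keep them fixed as $R$ grows.

**Theorem 2 (Sharp degrees with fixed constants).** Let Condition 1 hold.

(a) Fix any $\alpha_1,\dots,\alpha_4>0$. For large $R$, a certificate of radius $R$ with these constants has degree at least $cR$ if it is polynomial, and at least $c\log R$ if it is rational.

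(b) There are an admissible feedback, constants $\alpha_1,\dots,\alpha_4$ and a polynomial $P$ such that, in suitable linear coordinates,
$$V(z)=|z|^2P\Big(\frac{z}{\sqrt{1+|z|^2}}\Big) \tag{7}$$
is a global certificate. With the same feedback and constants, every radius $R\ge2$ has a polynomial certificate of degree $O(R)$ and a rational certificate of degree $O(\log R)$.

*Proof.* Part (b) is proved in Appendix C. For (a), we first show that $V$ is far from even at every scale.

Let $C\le t\le cR$. The invariant set $\Sigma=\{z\in\Omega:V(z)\le t^2\}$ lies between the balls of radii $t/\sqrt{\alpha_2}$ and $t/\sqrt{\alpha_1}\le R$. Thus $s:=-\min_\Sigma y\asymp t$.

Start at a minimizer, and let $z_t$ be the state at time $\pi/\omega$. By (4), $y(z_t)\ge\lambda s-(1+\lambda)y(\eta_e)>s$. So $-z_t$ lies in $\mathcal B_R$ but not in $\Sigma$. With $\theta=e^{-\pi\alpha_4/(\omega\alpha_2)}<1$, we obtain
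$$|z_t|\asymp t,\qquad V(z_t)\le\theta t^2,\qquad V(-z_t)>t^2. \tag{8}$$

Suppose $V$ is a polynomial of degree $d$. Take $t$ to be a fixed large constant and put $\xi=z_t/|z_t|$. The polynomial $p(s)=V(s\xi)/s^2$ is bounded by $\alpha_2$ on $[-R,R]$. Bernstein's inequality gives
$$|p'(s)|\le\frac{2d}{R}\max_{[-R,R]}|p|\qquad(|s|\le R/2). \tag{9}$$
By (8), the values $p(\pm|z_t|)$ differ by at least $c$. Since $|z_t|\le C$, it follows that $d\ge cR$.

Suppose $V$ is rational of degree $d$, and consider
$$I=\int_{\mathcal B_R}\Big|\log\frac{V(-z)}{V(z)}\Big|\frac{dz}{|z|^N}.$$
By (8) and the gradient bound, the logarithm is at least $c$ on a ball of radius $ct$ about $z_t$. A geometric sequence of scales $t$ gives $c\log R$ disjoint such balls. Hence $I\ge c\log R$.

On a line through the origin, $V$ has at most $2d$ complex zeros and poles. Each one, $a$, contributes at most
$$\int_0^\infty\Big|\log\frac{|s+a|}{|s-a|}\Big|\frac{ds}s\le\int_0^\infty\log\frac{s+1}{|s-1|}\,\frac{ds}s<\infty .$$
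Polar coordinates give $I\le Cd$. ∎

**Corollary 1.** Consider any zero dynamics (2) with no eigenvalue on the imaginary axis. It has a global polynomial or rational certificate if and only if $A$ is Hurwitz. Under Condition 1, a target with $h_e=0$ has no such certificate of any positive radius.

*Proof.* If $A$ is Hurwitz, take $\kappa=0$ and a quadratic $V$. If $(A,b)$ is not stabilizable, there is no certificate. If $A$ has a positive real eigenvalue, choose a left eigenvector $a$ with $a^\top b\ge0$. Then $a^\top\eta$ diverges from every positive initial value, so there is no global certificate.

The remaining case is Condition 1. A global certificate gives certificates of all radii with the same degree and constants, contradicting Theorem 2(a). When $\mu_e=0$, dilating a certificate of any radius does the same. ∎

### B. Regular Certificates

We now let the constants vary and retain only two bounds.

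**Definition 2.** A certificate of radius $R$ is *$(L,M)$-regular* if its feedback is $L$-Lipschitz and $V(z)\le V(z')$ whenever $M|z|\le|z'|\le R$.

The second requirement limits the eccentricity of the level sets. It does not limit the growth of $V$.

**Theorem 3 (Power law in every dimension).** Let Condition 1 hold.

(a) For every $L,M\ge1$ there is $\rho_->0$ such that, for large $R$, every $(L,M)$-regular polynomial certificate of radius $R$ has degree at least $cR^{\rho_-}$.

(b) For some $L,M$ and $\rho_+<\frac12$, such certificates of degree $O(R^{\rho_+})$ exist for every $R\ge1$.

*Proof.* See Appendix D. ∎

### C. Remark on the CLF-CBF-QP

One could bypass the zero dynamics and seek a CLF $W$ of $x=(\varphi,\eta)$ that makes the CLF-CBF quadratic program of [2] feasible on $\{\varphi\ge0\}$. With fixed constants and gain, the face $\varphi=0$ already forces a large degree. Let $x_e=(\Gamma,\eta_e)$.

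**Proposition 1.** Let Condition 1 hold, and fix $\alpha_1,\dots,\alpha_4$ and $L$. Let $W$ be a polynomial of degree $d$. Suppose that at each $x=(0,\eta)$ with $|\eta|\le R$, the inequalities (3) hold for $W$ along (1), with $x-x_e$ in place of $z$, for some $\mu\in[0,L|x-x_e|]$. Then $d\ge cR$ for large $R$.

*Proof.* On this face $|x-x_e|\asymp1+|\eta|$ and $\dot W=P(\eta)+\mu Q(\eta)$, where $P=\nabla_\eta W\cdot A\eta$ and $Q=\partial W/\partial\varphi_r$. Put $D(\eta)=\nabla W(0,\eta)+\nabla W(0,-\eta)$.

Follow $\dot\eta=A\eta$ in an invariant plane for $\sigma\pm i\omega$, starting at norm $s_0\in[1,cR]$. After a fixed time, $W(0,\eta)$ has increased. So $P(\eta_0)\ge0$ at some point with $|\eta_0|\asymp s_0$, and consequently $Q(\eta_0)\le-cs_0$. At $-\eta_0$, either $Q<0$ or $P\le-cs_0^2$. In both cases $|D(\eta_0)|\ge cs_0$.

We may assume $d\le R/4$. With $\xi=\eta_0/|\eta_0|$, the vector polynomial
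$$p(s)=\big(\nabla W(0,s\xi)-\nabla W(0,0)\big)/s$$
is bounded by $C$ for $1\le|s|\le R$. By (9), its maximum norm $p_*$ on $[-R,R]$ satisfies $p_*\le C+p_*/2$. A second use of (9) gives $|D(\eta_0)|\le C(1+s_0^2d/R)$. Taking $s_0$ to be a large constant proves the claim. ∎

## V. Linear System Example

Consider
$$\dot x_1=x_2,\qquad \dot x_2=-2x_1+2x_2+2x_3,\qquad \dot x_3=u,$$
with $h=x_3$, $\gamma_1=1$ and target $(1,0,1)$. The zeros are $1\pm i$, and the zero dynamics is (5) with $\sigma=1$. By Theorem 2(b), this CBF satisfies the global minimum phase condition.

Here $\lambda=e^\pi$ and $\rho=0.411\ldots$. The explicit constant in Lemma 1 turns (6) into
$$d\ge1.53\,(R-1)^{0.411}.$$
Whatever the feedback, a polynomial certificate needs degree at least $11$ for $R=101$, and at least $27$ for $R=1001$.

## VI. Conclusion & Future Work

For single-input linear plants with no zeros on the imaginary axis, global polynomial and rational certificates recognize only the classical minimum phase condition. The additional plants admitted by the CBF condition need a degree that grows with the region, at the rates in Table I. The form (7) avoids this growth. It becomes polynomial after adding one variable $\tau>0$ with $\tau^2(1+|z|^2)=1$, a standard lifting in SOS programming [17].

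Our upper bounds concern the degree of $V$, not of the SOS multipliers. For $N\ge3$, we have not determined the best exponent in Theorem 3, or whether its regularity assumption can be removed.

## Appendix

### A. Lemmas

The first lemma is a finite-degree version of the integral argument for the $\cos\pi\rho$ theorem [15], [16]. For $U=\log|p|$ with $p$ a polynomial, the Riesz measure counts the roots of $p$.

**Lemma 1 (Cost of asymmetry).** Let $\Lambda>1$ and $1\le s_0\le s_1$. Let $U_1,\dots,U_m\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $U_j\le d\log(1+|\zeta|)+O(1)$, and put $U_0=U_m$. Let $\nu$ be the sum of the Riesz measures of $U_1,\dots,U_m$, and let $\nu_0$ be its mass on the closed unit disc. Suppose
$$U_j(\Lambda s)\le\max_{|\zeta|\le s}U_{j-1}(\zeta)\qquad(1\le j\le m,\ s_0\le s\le s_1).$$
Then
$$md\ge c_\Lambda\,\nu_0\,(s_1/s_0)^{\rho(\Lambda)},$$
where $c_\Lambda>0$ depends only on $\Lambda$. If $\Lambda>3$, one can take $c_\Lambda=\log\frac{\Lambda-1}2\big/\log\Lambda$.

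*Proof.* By Hadamard's representation for subharmonic functions [16, Vol. 1, Ch. 4], each Riesz measure $\nu_j$ has mass at most $d$, and
$$U_j(\zeta)=\text{const}+\int\log\frac{|\zeta-a|}{1+|a|}\,d\nu_j(a).$$
Use $|\Lambda s-a|\ge\big|\Lambda s-|a|\big|$ on the left of the hypothesis and $|\zeta-a|\le s+|a|$ on the right. Summing over $j$ cancels the constants and gives
$$\int k(s/|a|)\,d\nu(a)\le0,\qquad k(t)=\log\frac{|\Lambda t-1|}{t+1}, \tag{10}$$
with $k(\infty)=\log\Lambda$.

The function $k$ is at most $\log\Lambda$ and changes sign once, from negative to positive. With $\rho=\rho(\Lambda)$, the standard Mellin integrals of $\log(1+t)$ and $\log|1-t|$ give
$$\int_0^\infty k(t)t^{-\rho-1}dt=\frac{\pi(\Lambda^\rho\cos\pi\rho-1)}{\rho\sin\pi\rho}=0.$$
Hence $\Psi(x)=x^\rho\int_x^\infty k(t)t^{-\rho-1}dt$ is continuous and positive on $(0,\infty]$. It is at most $\Psi(\infty)=\rho^{-1}\log\Lambda$.

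Integrating (10) against $s^{-\rho-1}ds$ over $[s_0,s_1]$ yields
$$s_0^{-\rho}\int\Psi(s_0/|a|)\,d\nu\le s_1^{-\rho}\int\Psi(s_1/|a|)\,d\nu\le s_1^{-\rho}\,md\,\Psi(\infty).$$
Take $c_\Lambda=\inf_{x\ge1}\Psi(x)/\Psi(\infty)$. The explicit value follows from $k(t)\ge k(1)$ for $t\ge1$. ∎

**Lemma 2 (An asymmetric entire function).** Let $\Lambda>1$, $\rho=\rho(\Lambda)$ and $\varepsilon>0$. There is an entire function $F$ with positive Taylor coefficients such that, for $j=0,1,2$, we have $\log F^{(j)}(s)\sim s^\rho$ as $s\to\infty$ and
$$|F^{(j)}(-\Lambda s)|\le\varepsilon F^{(j)}(s)+C\qquad(s\ge0). \tag{11}$$

*Proof.* For $\beta\ge0$, let $F_\beta(s)=\sum_{k\ge0}s^k/(\beta+k/\rho)!$, a Mittag-Leffler function. Its asymptotic expansion [18, Ch. 4] gives, as $s\to+\infty$,
$$F_\beta(s)\sim\rho s^{-\rho\beta}e^{s^\rho},\qquad |F_\beta(-s)|\le(2+o(1))\,\rho s^{-\rho\beta}e^{s^\rho\cos\pi\rho}.$$
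Let $\beta\ge2$. Since $sF_\beta'=\rho(F_{\beta-1}-\beta F_\beta)$, each of the first two differentiations multiplies both right sides by $\rho s^{\rho-1}$. As $\Lambda^\rho\cos\pi\rho=1$, we get
$$\limsup_{s\to\infty}\frac{|F_\beta^{(j)}(-\Lambda s)|}{F_\beta^{(j)}(s)}\le2\Lambda^{-\rho\beta}.$$
Take $\beta$ large. ∎

**Lemma 3 (Truncation).** Let $V$ be entire on $\mathbb C^N$ and real on $\mathbb R^N$, with $V(0)=0$ and $|V|\le Ce^{C|z|^\rho}$. Suppose that, for an admissible feedback, $V\ge c|z|^2$ and $\dot V\le-c|z|^2$ on $\mathbb R^N$. Suppose also that $V\ge ce^{c|z|^\rho}$ for real $z$ with $|z|\ge1$. Then there are $L,M$ such that every radius $R\ge1$ has an $(L,M)$-regular polynomial certificate of degree $O(R^\rho)$.

*Proof.* Choose $M>1$ so that $V(z')\ge4V(z)$ for real points with $|z'|\ge M|z|$. This is possible by the quadratic bounds when $|z|\le1$, and by the exponential bounds when $|z|\ge1$.

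Let $V_d$ be the Taylor polynomial of degree $d\ge2$. Cauchy's estimates on the complex ball of radius $4MR$ give, on $\mathcal B_{MR}$,
$$|V-V_d|+|z|\,|\nabla V-\nabla V_d|\le C2^{-d}e^{CR^\rho}|z|^2.$$
Since $|f|\le C|z|$, some $d=O(R^\rho)$ makes $|V-V_d|\le V/2$ and $\dot V_d\le-c|z|^2$ there.

It follows that $V_d(z')\ge\frac43V_d(z)$ whenever $M|z|\le|z'|\le MR$. The set $\Omega=\{z\in\mathcal B_{MR}:V_d(z)\le\max_{\mathcal B_R}V_d\}$ therefore misses the boundary sphere, and so is forward invariant. ∎

The last lemma combines vertex control [19] with a Moreau envelope [20].

**Lemma 4 (A global feedback).** Under Condition 1, in suitable linear coordinates, there is an admissible feedback with two properties.

(i) Some proper positive definite $C^1$ function $S$ equals $|z|^2/2$ near $0$ and satisfies $\dot S\le-cS$.

(ii) There are finitely many linear forms $\ell_j$ and $\theta\in(\frac12,1)$ such that $g(z):=\max_j\ell_jz\asymp|z|$ and, for large $|z|$,
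$$\ell_jz\ge\theta g(z)\ \Longrightarrow\ \ell_jf(z)\le-c|z|. \tag{12}$$

*Proof.* Choose a stabilizing gain $k$ and coordinates in which $z\cdot(A+bk^\top)z\le-c|z|^2$. Let $E$ be the stable subspace of $A$. Choose $\tau>0$ and $\vartheta\in(0,1)$ so that $A_\tau=I+\tau A$ is invertible and has spectral radius below $\vartheta$ on $E$.

On $\mathbb R^N/E$, the pair $(A_\tau,b)$ is controllable and has no real eigenvalue. The vectors $A_\tau^{-j}b$, $j\ge1$, generate this quotient as a convex cone. Otherwise their dual cone would be nonzero, pointed and invariant under $A_\tau^{-\top}$. It would then contain a real eigenvector by Brouwer's theorem.

Consequently the system $z^+=\vartheta^{-1}(A_\tau z+\tau bv)$ with $v\ge0$ can steer each $\pm e_i$ into $E$, and then into $\operatorname{conv}\{\pm e_i\}$, in a finite positive number of steps. Let $K$ be the convex hull of the visited points. Every vertex of $K$ has an input $v\ge0$ with $z^+\in K$.

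Interpolate these inputs linearly on the cones over a triangulation of $\partial K$. This gives a Lipschitz, positively homogeneous $\kappa_0\ge0$. Let $g=\max_j\ell_j$ be the gauge of $K$, and put $f_0=Az+b\kappa_0$. Then $g(z+\tau f_0(z))\le\vartheta g(z)$, so
$$\ell f_0(z)\le-cg(z)\quad\text{for every subgradient }\ell\text{ of }g\text{ at }z. \tag{13}$$

Now write $z=z'+z''$, where $z''$ is the projection of $z$ onto the scaled polar body $\varepsilon K^\circ$. Then $z''/\varepsilon$ is a subgradient of $g$ at $z'$. The feedback $\kappa(z)=\kappa_0(z')+k^\top z''$ is admissible for small $\varepsilon$. The function
$$S=\tfrac12(|z|^2-|z'|^2)=\varepsilon g(z')+\tfrac12|z''|^2$$
has gradient $z''$, and $z'=0$ near the origin. By (13),
$$\dot S=z''\cdot f_0(z')+z''\cdot(A+bk^\top)z''\le-cS.$$
This proves (i).

By (13) and compactness of the unit sphere, (12) holds for $f_0$ when $\theta$ is close to $1$. Since $f-f_0$ is bounded, (ii) follows. ∎

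### B. Proof of the Upper Bound in Theorem 1

We construct a function satisfying Lemma 3 with $\rho=\rho(\lambda)$. Use the coordinates (5), and define the row vectors $\ell_\tau=-e_1^\top e^{-\tau A}$. They satisfy
$$\partial_\tau\ell_\tau=-\ell_\tau A,\qquad \ell_\tau=-\lambda\ell_{\tau+\pi},\qquad \ell_\tau b=(1+\sigma^2)e^{-\sigma\tau}\sin\tau .$$
Put
$$\delta=\arctan(1/\sigma),\qquad w(\tau)=(\tau+\delta)e^{-2(\tau+\delta)/\delta},\qquad C_0=\lambda^2e^{2\pi/\delta}.$$
Then $w(-\delta)=0$, and $w'<0$ for $\tau>-\delta/2$. For any vector $e$, each of the functions $\psi=w,\ -w',\ -w\,\ell_\tau b,\ w\,(\ell_\tau e)^2$ satisfies
$$|\psi(\tau)|\le C_0|\psi(\tau+\pi)|\qquad(\tau\ge-\delta). \tag{14}$$

Take $F$ from Lemma 2 with $\Lambda=\lambda$ and $\varepsilon=1/(4C_0)$, and set
$$G(z)=\int_{-\delta}^\infty w(\tau)F(\ell_\tau z)\,d\tau .$$
This function is entire, with $|G|\le Ce^{C|z|^\rho}$. Differentiating, and integrating by parts in the first formula, gives
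$$\nabla G\cdot Az=\int w'F(\ell_\tau z)\,d\tau,\qquad \nabla G\cdot b=\int w\,(\ell_\tau b)F'(\ell_\tau z)\,d\tau. \tag{15}$$

**Step 1: the integrals concentrate.** Fix a real unit vector $\xi$, and let $m=\max_{\tau\ge-\delta}\ell_\tau\xi>0$. Let $J$ be a compact neighborhood in $[-\delta,\infty)$ of the maximizers, on which $\ell_\tau\xi\ge m/2$. Let $\psi$ be one of the functions in (14), and suppose it is positive almost everywhere on $J$.

We claim that for $j=0,1$ and all large $z$ with direction near $\xi$,
$$\int_{J^c}|\psi F^{(j)}(\ell_\tau z)|\,d\tau\le\frac12\int_J\psi F^{(j)}(\ell_\tau z)\,d\tau, \tag{16}$$
and that the right side is at least $e^{c|z|^\rho}$.

By (11) and (14), the points with $\tau+\pi\in J$ contribute at most a quarter of the integral over $J$, plus a constant. At the other points of $J^c$, both $\ell_\tau z$ and $\ell_{\tau+\pi}z$ are at most $\theta m|z|$ for some $\theta\in(0,1)$. By (11), these points contribute at most $CF^{(j)}(\theta m|z|)$.

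For some $\theta'\in(\theta,1)$, a small interval at a maximizer shows that the integral over $J$ is at least $cF^{(j)}(\theta'm|z|)$. The claim follows from $\log F^{(j)}(s)\sim s^\rho$.

**Step 2: decrease at infinity.** We have $\ell_\tau\xi=ae^{-\sigma\tau}\sin(\tau-\vartheta)$ for some $a>0$ and $\vartheta$. Let $\tau_1\in[-\delta,2\pi-\delta)$ be a local maximum of this function on $\mathbb R$. Later maxima are lower, so the maximizers on $[-\delta,\infty)$ lie in $\{-\delta,\tau_1\}$.

The function is nonpositive on $[\tau_1-\pi-\delta,\tau_1-\delta]$ and strictly increasing on $[\tau_1-\delta,\tau_1]$. If there are two distinct maximizers, it follows that $\pi<\tau_1<2\pi$. One of two cases therefore holds.

- *There is a unique maximizer, and it exceeds $-\delta/2$.* Choose $J$ on which $w'<0$. By (15) and (16), the input $v=0$ gives $\dot G\le-e^{c|z|^\rho}$.
- *Every maximizer has $\sin\tau<0$.* Choose $J$ on which $\ell_\tau b\le-c$, and let $I=\int_JwF'(\ell_\tau z)\,d\tau$. Applying (16) to $-w\,\ell_\tau b$ and to $w$ gives $\nabla G\cdot b\le-cI$ and $|\nabla G|\le CI$. The input $v=L|z|$, with $L$ large, gives $\dot G\le-e^{c|z|^\rho}$.

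Since $\dot G$ is affine in $v$, a finite partition of unity on the circle combines these inputs into a Lipschitz feedback $\kappa_\infty\ge0$. Using (16) also with $\psi=w$ and $j=0$, we obtain for large $|z|$
$$G\ge e^{c|z|^\rho},\qquad \nabla G\cdot(Az+b\kappa_\infty)\le-e^{c|z|^\rho}. \tag{17}$$
After decreasing $c$ and enlarging the threshold, these bounds survive the addition of any polynomial to $G$.

**Step 3: convexity.** For a unit vector $e$,
$$e^\top\nabla^2G\,e=\int w\,(\ell_\tau e)^2F''(\ell_\tau z)\,d\tau.$$
The integrand can be negative only where $\ell_\tau z<0$. There, by (11) and (14), its modulus is at most a quarter of the integrand at $\tau+\pi$, which is nonnegative, plus $Cw(\tau)$.

Thus the Hessian is bounded below on $\mathbb R^2$. After adding a quadratic polynomial, we may assume that $G$ is strongly convex, $G(0)=0$ and $\nabla G(0)=0$.

**Step 4: decrease everywhere.** At a large point where $\partial_2G=0$, (17) gives $z_2\partial_1G<0$. Convexity gives $z_1\partial_1G=z\cdot\nabla G>0$. Hence $z_1z_2<0$.

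The function $\partial_2G(z_1,\cdot)$ is increasing and has exactly one zero. So $z_1\partial_2G(z_1,0)>0$ for large $|z_1|$. For bounded $z_1$ this quantity is $O(z_1^2)$. A large constant $C_1$ therefore makes $V=G+C_1(z_1+z_2)^2$ satisfy
$$z_1\partial_2V(z_1,0)\ge z_1^2\qquad\text{for all }z_1.$$

Now reverse the argument. If $z\ne0$ and $\partial_2V=0$, then $z_1\partial_1V>0$ and $z_1z_2<0$, so $\nabla V\cdot Az<0$. The same holds for the quadratic part of $V$ at the origin.

In polar coordinates, $\nabla V/|z|$ extends continuously to radius zero. By compactness, on any given ball the input $v=-C_2\partial_2V$ with $C_2$ large gives $\dot V\le-c|z|^2$.

Blend this feedback with $\kappa_\infty$ by a cutoff in the region where (17) holds for $V$. The resulting $\kappa$ is Lipschitz, is bounded below by some $-C_3<0$, and gives $\dot V\le-c|z|^2$ everywhere. The function $V(C_3z)$ and the admissible feedback $\kappa(C_3z)/C_3$ satisfy Lemma 3. ∎

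### C. Proof of Theorem 2(b)

**The global certificate.** Take the feedback of Lemma 4, and put
$$H=\Big(\sum_j\max(\ell_jz,0)^{2m}\Big)^{1/m}.$$
In $\nabla H$, the forms with $\ell_jz<\theta g(z)$ have relative weight at most $\theta^{2m-1}$. For large $m$, (12) therefore gives $\dot H\le-c|z|^2$ on some set $\{H\ge H_0\}$.

Choose smooth nondecreasing functions $\chi_1,\chi_2$ as follows. The function $\chi_2$ vanishes on $[0,H_0]$ and has slope one beyond $2H_0$. The function $\chi_1$ is the identity on the range of $S$ over $\{H\le2H_0\}$ and is eventually constant. Then
$$V_0=\chi_1(S)+\chi_2(H)$$
is a global certificate.

It equals $|z|^2/2$ near zero and $H+\text{const}$ near infinity. Since $H$ is positively homogeneous of degree two, $V_0/|z|^2$ is a $C^1$ function of $q=z/\sqrt{1+|z|^2}$ on the closed unit ball.

Approximate this function within $\varepsilon$ in $C^1$ by a polynomial $P$. As $\|Dq\|\le(1+|z|^2)^{-1/2}$, the function (7) satisfies
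$$|V-V_0|+|z|\,|\nabla V-\nabla V_0|\le C\varepsilon|z|^2. \tag{18}$$
For small $\varepsilon$ it is a global certificate.

**Removing the square root.** Fix $P$, and let $T=1+M^2R^2$ for a large constant $M$. Suppose that on $[1,T]$
$$t^{1/2}\big|\psi(t)-t^{-1/2}\big|+t^{3/2}\big|\psi'(t)+\tfrac12t^{-3/2}\big|\le\varepsilon'. \tag{19}$$
Then $|z|^2P\big(z\psi(1+|z|^2)\big)$ approximates $V$ on $\mathcal B_{MR}$ in the sense of (18), with error $C\varepsilon'$. For a small fixed $\varepsilon'$, it satisfies (3) there with constants independent of $R$. A sublevel set provides $\Omega$, as in Lemma 3. It remains to find $\psi$.

For a rational $\psi$ we use geometrically spaced poles, as in Newman's approximation of $|x|$ [21]. Discretize
$$t^{-1/2}=\frac1\pi\int_{\mathbb R}\frac{e^{s/2}}{t+e^s}\,ds\qquad\text{by}\qquad \psi(t)=\frac\Delta\pi\sum_{-D\le k\Delta\le\log T+D}\frac{e^{k\Delta/2}}{t+e^{k\Delta}}.$$
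After multiplication by the weights in (19), the integrand and the modulus of its $t$-derivative are fixed unimodal functions of $s-\log t$ with exponential decay. The error is thus $O(\Delta+e^{-D/2})$, uniformly in $T$. Fixed $\Delta$ and $D$ give (19) with $O(\log R)$ terms.

For a polynomial $\psi$, let $T'=2(1+e^D)T$. For odd $m$, the function
$$E(u)=\Big(\frac{\sin(m\arcsin\sqrt{u/T'})}{m\sqrt{u/T'}}\Big)^2$$
is a polynomial of degree $m-1$ with $E(0)=1$. Direct differentiation gives $|E|+|uE'|\le C\sqrt{T'}/m$ on $[1,T'/2]$.

In the sum above, replace each $1/u$, where $u=t+e^{k\Delta}$, by the polynomial $(1-E(u))/u$. Each term and its derivative change by a relative error of at most $C\sqrt{T'}/m$. The terms have a common sign, and so do their derivatives. Hence $m=O(\sqrt{T'})=O(R)$ suffices. ∎

### D. Proof of Theorem 3

**(a)** Fix $T>0$ with $\|e^{TA}\|\ge2M$. Let $\tau=T/m$, with $m$ chosen below, and let $P_j=e^{j\tau A}$. For $1\le j\le m$, define the half-ellipsoids
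$$K_j=\{P_j\xi:\ |\xi|\le1,\ \xi\cdot P_{j-1}^{-1}b\ge0\}.$$

Let $1/\tau\le s\le cR$ and $z=sP_j\xi\in sK_j$. Follow the closed loop backward for time $\tau$ to a point $z_0$. This arc stays in $\mathcal B_{Cs}\subset\mathcal B_R$, and $-1\le v\le Cs$ along it. Variation of constants gives
$$z_0=sP_{j-1}\xi-ab+O(\tau^2s+\tau),\qquad 0\le a\le C\tau s,$$
with constants independent of $m$.

The sign condition in $K_j$ makes the cross term in $|s\xi-aP_{j-1}^{-1}b|^2$ nonpositive. Hence $|P_{j-1}^{-1}z_0|\le\theta s$ with $\theta=1+C\tau^2$. Since $V(z)\le V(z_0)$,
$$\max_{sK_j}V\le\max_{\theta sP_{j-1}\mathcal B_1}V. \tag{20}$$
Fix $m$ so large that $\theta^m<2$.

Put $U_j(\zeta)=\max_{z\in K_j}\log|V(\zeta z)|$. These functions are subharmonic and have the growth required in Lemma 1, with $d=\deg V$. Since $V(0)=0$, each has Riesz mass at least one at the origin.

As $K_j\cup(-K_j)=P_j\mathcal B_1$, inequality (20) gives
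$$U_j(s)\le\max_{|\zeta|\le\theta s}U_{j-1}\quad(j\ge2),\qquad U_1(s)\le\max_{|\zeta|\le\theta s/2}U_m.$$
The last inequality uses regularity. The set $\frac12\theta sP_m\mathcal B_1$ contains a point of norm $M\theta s$, where $V$ is at least $\max_{\mathcal B_{\theta s}}V$.

The functions $U_j(2^{-j/m}\zeta)$ thus satisfy Lemma 1 with $\Lambda=2^{1/m}/\theta>1$, $s_0=C$ and $s_1=cR$. This proves (a) with $\rho_-=\rho(\Lambda)$.

**(b)** Take the feedback of Lemma 4, and choose $\Lambda>1$ with $g(-z)\le\frac12\Lambda g(z)$ for all $z$. Let $\rho_+=\rho(\Lambda)$, take $F$ from Lemma 2 with $\varepsilon=1$, and put
$$G(z)=\sum_j\big(F(\ell_jz)-F(0)\big).$$
Let $\theta$ be as in (12). If $\ell_jz<\theta g(z)$, then (11) gives $|F^{(i)}(\ell_jz)|\le F^{(i)}(\theta g(z))+C$ for $i=0,1$. This is negligible compared with $F^{(i)}(g(z))$. By (12), outside some ball $\mathcal B$,
$$G\ge ce^{c|z|^{\rho_+}},\qquad \dot G\le-ce^{c|z|^{\rho_+}}.$$
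Multiply $G$ by a positive constant so that $|G|\le\frac12$ on $\mathcal B$.

Approximating $V_0/|z|^2$ from Appendix C in $C^1$ gives a polynomial $Q$ with $Q(0)=0$, such that $Q\ge c|z|^2$ and $\dot Q\le-c|z|^2$ on the compact set $\{G\le2\}$. Consider $V=Q+G^{2k}$ for large $k$.

- On $\mathcal B$, the time derivative of $G^{2k}$ is $O(k4^{-k}|z|^2)$, which $\dot Q$ absorbs.
- On $\{G\le2\}\setminus\mathcal B$, both terms decrease.
- On $\{G\ge2\}$, we have $G^{2k}\ge2^{2k-1}G$ and $\frac d{dt}G^{2k}\le2^{2k-1}\dot G$. Both dominate $|Q|+|\dot Q|+|z|^2$ in modulus.

For a fixed large $k$, the function $V$ therefore satisfies Lemma 3 with exponent $\rho_+$. ∎
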